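# Negative Curvature Descent from Hessians Alone: The Convex Envelope and the Value of a Random Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SANC method of Park, Jung and Pardalos multiplies its negative curvature step by a random sign. Such a step is unaffected by adding a linear function to the objective. As a result, it reaches a point with Hessian eigenvalues at least $-\epsilon_H$ in $O(\Gamma L_2^2\epsilon_H^{-3})$ expected steps, where $\Gamma$ is the initial gap to the convex envelope.

We ask whether a deterministic method can do the same, and show that it cannot, even with exact values, gradients and Hessians. The optimal deterministic complexity is
$$\Theta\big(\min\{\Gamma L_1L_2^2\,\epsilon_H^{-4},\ \Gamma^{3/2}L_2^3\,\epsilon_H^{-9/2}\}\big).$$
We also determine, up to absolute constants, the deterministic complexity of finding second-order stationary points from accurate Hessians and inexact gradients. The rate $\epsilon_H^{-3}$ survives gradient errors up to order $\epsilon_H^{1/2}$ and no further. The usual deterministic sign rule requires errors of order $\epsilon_H^2$.

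## 1 Introduction

A method that follows an eigenvector $v$ of negative curvature must choose between $v$ and $-v$. The classical choice uses the gradient. At an unsuccessful cubic iteration, SANC [1] may instead take the step
$$d=-\frac{2|v^TBv|}{L_2}\,z\,v,$$
adopted from [2]. Here $B$ estimates the Hessian, $L_2$ is the Lipschitz constant of the Hessian, and $z$ is a Rademacher variable.

In [1] the sign $z$ serves to simplify a decrease bound, but it has a further effect. A sequence of these steps is a martingale, and it is the same for $f(x)$ and $f(x)-p^Tx$. Starting from $0$, its length is therefore controlled by
$$\Gamma(f)=\inf_p\,\sup_x\,\big[f(0)+p^Tx-f(x)\big].\tag{1}$$
This is the gap at $0$ between $f$ and its convex envelope. It is at most $f(0)-\inf f$, and it can be finite when $f$ is unbounded below.

A deterministic sign rule has no such guarantee, because it does not know the best $p$ in (1). We ask how many queries the random sign saves over the best deterministic algorithm. Our contributions are as follows.

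- We give a deterministic nested cubic regularization method that recovers the gradient differences it needs from Hessians, at constant amortized cost.
- We prove a matching lower bound for every deterministic algorithm. Under a bound on $\Gamma$, it holds even with exact local information of every kind.
- We determine how the deterministic complexity depends on the gradient error.

The table shows the rates as $\epsilon_H\to0$, with the smoothness constants and the initial gap fixed.

| Setting | Random sign | Best deterministic |
|---|---|---|
| $f(0)-\inf f$ bounded, gradient error $\epsilon_g=O(1)$, no function values | $O(\epsilon_H^{-3})$ | $\Theta(\epsilon_H^{-3}+\epsilon_g^2\epsilon_H^{-4})$ |
| $\Gamma$ bounded, exact oracle, Lipschitz gradient and Hessian | $O(\epsilon_H^{-3})$ | $\Theta(\epsilon_H^{-4})$ |
| $\Gamma$ bounded, exact oracle, Lipschitz Hessian only | $O(\epsilon_H^{-3})$ | $\Theta(\epsilon_H^{-9/2})$ |

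## 2 Related Works

**Negative curvature approaches.** Random signs appear in Liu et al. [2], Allen-Zhu [3] and Arjevani et al. [4]. The closest work is that of Li and Wright [5]. They use random signs, without function values, to decouple the gradient accuracy from the curvature tolerance. Our Lemma 1 is a variant of these analyses. Berahas et al. [6] choose the sign by comparing two estimated function values. The connection between the smallest Hessian eigenvalue, controlled martingales and the convex envelope goes back to Oberman [7].

**Cubic regularized Newton method.** With exact derivatives, cubic regularization [8, 9] is deterministic and has rate $\epsilon_H^{-3}$ in terms of $f(0)-\inf f$. Inexact analyses such as [10] require gradient error $O(\epsilon_H^2/L_2)$. This is the accuracy needed to identify the descending sign of one step of length $\epsilon_H/L_2$. We tolerate larger errors by requiring descent only over long sequences of steps. One case of our analysis uses the perceptron argument of Novikoff [11].

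**Lower bounds.** We use the resisting oracle of Nemirovski and Yudin [12], and chains of hidden coordinates in the style of Carmon et al. [13]. Such chains were adapted to curvature in [4]. Our counting uses the heavy and light edges of Sleator and Tarjan [14]. Limitations of deterministic algorithms are known for nonsmooth objectives [15], for second-order conditions on $C^{1,1}$ functions [16], and for zeroth-order methods [17]. Our separation concerns Lipschitz Hessians that the algorithm observes exactly.

## 3 Formulation of Nested Cubic Regularization

### 3.1 Problem statement

Let $f:\mathbb R^d\to\mathbb R$ have Hessian $H$. We seek a point with
$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(H(x))\ge-\epsilon_H.\tag{2}$$
A query at $x$ returns a gradient estimate $g(x)$ and a symmetric Hessian estimate $B(x)$, with errors at most $\epsilon_g$ and $\epsilon_B$. This is the information used by the SANC fallback step. Function values are available only where stated.

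We count queries and allow arbitrary computation between them. Complexity is the worst case over all dimensions. The letters $c,C$ denote positive absolute constants.

The algorithm and the proofs use units in which $L_2=\epsilon_H=1$. These are obtained by replacing $f(x)$ with $L_2^2\epsilon_H^{-3}f(\epsilon_Hx/L_2)$.

### 3.2 Algorithm

For a guess $\xi$ of $\nabla f(x)$, define
$$\Phi_\alpha(y;x,\xi)=f(y)-f(x)+(\xi-\nabla f(x))^T(y-x)+\alpha\|y-x\|^2.$$
This is a regularized version of the change in $f$ that would occur if the guess were correct. It depends on $f$ only through $H$.

Fix a depth $K\ge1$ with $K\epsilon_B\le1/20$. For $0\le j<K$, put
$$\eta_j=\frac1{50}\Big(\frac1{(j+1)^2}+\frac1{(K-j)^2}\Big),\qquad\delta_j=\epsilon_B+\eta_j.$$
Set $\alpha_0=1/4$, $\alpha_{j+1}=\alpha_j-\delta_j$ and $m_j=2^j/1500$. Then $\alpha_K\ge1/8$.

The procedure $P_j$ below either lowers $\Phi_{\alpha_j}$ by $m_j$ or halts the entire computation.

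> **Algorithm 1: Nested cubic regularization**
>
> **Procedure $P_0(x,\xi)$**
> 1. Compute a global minimizer $s$ of the model (3).
> 2. If $\|s\|\le1/5$, halt and output $x+s$. Otherwise return $x+s$.
>
> **Procedure $P_{j+1}(x,\xi)$**
> 1. Set $y=P_j(x,\xi)$.
> 2. If $\delta_j\|y-x\|^2\ge m_j$, return $y$.
> 3. Compute $w$ by (5).
> 4. Return $P_j\big(y,\ \xi+w+2\alpha_{j+1}(y-x)\big)$.

### 3.3 Finding a step from the local cubic model

The model is
$$\widetilde m(s)=\xi^Ts+\tfrac12s^T\big(B(x)+\tfrac35I\big)s+\tfrac16\|s\|^3.\tag{3}$$
By [9, Theorem 3.1], a global minimizer satisfies
$$\xi+\widetilde Bs=0,\qquad\widetilde B:=B(x)+\big(\tfrac35+\tfrac12\|s\|\big)I\succeq0.\tag{4}$$
Hence $\widetilde m(s)=-\frac12s^T\widetilde Bs-\frac1{12}\|s\|^3\le-\frac1{12}\|s\|^3$.

### 3.4 Finding gradient differences

With $r=\lceil\|y-x\|/\eta_j\rceil$, let
$$w=\frac1r\sum_{i=0}^{r-1}B\Big(x+\frac ir(y-x)\Big)(y-x).\tag{5}$$
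Lipschitz continuity of $H$ gives
$$\|w-(\nabla f(y)-\nabla f(x))\|\le\delta_j\|y-x\|.\tag{6}$$
The path from $x$ to $y$ may contain $2^j$ steps. We integrate along its chord, and only when the chord is shorter than $\sqrt{m_j/\delta_j}$. This keeps the integration cheap.

## 4 Theoretical Analysis

### 4.1 Definition and assumptions

**Assumption 1 (Initial Gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Lipschitz Continuity).** The gradient is $L_1$-Lipschitz and the Hessian is $L_2$-Lipschitz. We allow $L_1=\infty$.

**Assumption 3 (Approximation Bounds).** Every query satisfies $\|g(x)-\nabla f(x)\|\le\epsilon_g$ and $\|B(x)-H(x)\|\le\epsilon_B$.

We allow $\epsilon_g=\epsilon=\infty$. In that case only Hessians are observed, and only the curvature condition in (2) is required.

**Definition 1 (Normalized Parameters).**
$$N=\frac{\Delta L_2^2}{\epsilon_H^3},\qquad\kappa=\frac{L_1}{\epsilon_H},\qquad G=\frac{\epsilon_gL_2}{\epsilon_H^2}.$$

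### 4.2 Query bound with random signs

**Lemma 1 (Random Sign Bound).** Let Assumptions 1–3 hold with $\epsilon_B=0$ and $\epsilon\ge2\epsilon_g+2\epsilon_H^2/L_2$. A method whose only randomness is the sign of its negative curvature steps attains (2) in at most $12N+1$ expected queries.

### 4.3 Worst-case query complexity without random signs

**Lemma 2 (Sufficient Decrease with Nested Steps).** In normalized units, $P_K(x,\xi)$ makes at most $Cm_K$ queries. It either returns $y$ with $\Phi_{1/8}(y;x,\xi)\le-m_K$, or outputs $x^*$ with
$$\lambda_{\min}(H(x^*))\ge-1,\qquad\|\nabla f(x^*)\|\le\|\xi-\nabla f(x)\|+C(1+\sqrt{m_K}).$$

A *local oracle* returns any information determined by the function on arbitrarily small neighborhoods of the query. Exact values and derivatives are examples.

**Lemma 3 (Hard Function).** There is an absolute $k_0$ with the following property. Let $k\ge k_0$ and let $Q\ge1$ be an integer. In a dimension $d=O(Q^2\log k)$, for every deterministic algorithm making $Q$ queries to a local oracle, there are $h\in C^3(\mathbb R^d)$ and $p\in\mathbb R^d$ such that:

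1. $h(0)=0$, $\|\nabla^2h\|\le Ck$ and $\|\nabla^3h\|\le C$.
2. $\lambda_{\min}(\nabla^2h(x))\le-1$ at every point queried when the algorithm runs on $h$.
3. $\|p\|\le C\sqrt Q$, and $h(x)+p^Tx\ge-C(Q/k+k^2)$ for all $x$.
4. $h\ge-CQk^2$.

In this function, the two signs of a step unlock two different subspaces. Each unlocking takes about $k^2$ queries and lowers $h$ by about $k^2$. After the run, we cancel that decrease on the more heavily explored side, using a slope of order $k$.

A locked subspace has curvature of order $k$, so this slope lowers its minimum by only $O(k)$. Thus $k^2$ queries consume only $O(k)$ of the gap.

**Theorem 4 (Optimal Deterministic Complexity).** Suppose that
$$N,\kappa\ge C,\qquad\epsilon\ge C(\epsilon_g+\epsilon_H^2/L_2),\qquad0\le\epsilon_B\le c\,\epsilon_H/\log N.$$
Under Assumptions 1–3, the optimal deterministic query complexity of (2) is
$$\Theta\Big(N+\min\{G^2,\ N\kappa,\ N^{3/2}\}\Big).$$
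The lower bound already holds with exact Hessians and a gradient error that is one fixed vector.

**Theorem 5 (Separation with Exact Oracles).** Replace Assumption 1 by $\Gamma(f)\le\Gamma$, set $N=\Gamma L_2^2/\epsilon_H^3$, and let $N,\kappa\ge C$. Consider finding $x$ with $\lambda_{\min}(H(x))\ge-\epsilon_H$.

Random signs solve this problem in at most $12N+1$ expected exact Hessian queries. The optimal deterministic complexity is
$$\Theta\big(N\min\{\kappa,\sqrt N\}\big).$$
The upper bound uses only Hessians. The lower bound holds for every local oracle.

**Remark 1.** SANC targets $\epsilon_H=\epsilon$, with gradient error proportional to $\epsilon$. For $\epsilon_g=c\epsilon$, Theorem 4 gives $O(\epsilon^{-3})$ queries without random signs or function values, provided $\epsilon_B=O(\epsilon/\log(1/\epsilon))$. The sampling bounds of [1] then call for gradient and Hessian batches of size $\widetilde O(\epsilon^{-2})$. Enforcing $\epsilon_g=O(\epsilon^2)$ through the same bounds would take gradient batches of size $\widetilde O(\epsilon^{-4})$.

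**Remark 2.** As $\epsilon_H\to0$ with $\Delta,L_1,L_2$ fixed, a deterministic method can match the bound of Lemma 1 exactly when $G^2=O(N)$. This is the condition $\epsilon_g=O(\sqrt{\Delta\epsilon_H})$.

**Remark 3.** The ratio test of SANC uses function values, which Theorem 4 excludes. Under Assumption 1, exact values would identify a descending sign. Theorem 5 shows that they do not improve the worst-case rate when only $\Gamma$ is bounded.

All proofs are in the appendix.

## 5 Conclusion

A random sign lets negative curvature descent work against the best supporting affine function without knowing it. Deterministic methods pay a factor of order $\min\{\kappa,\sqrt N\}$ over that guarantee, even with exact oracles. When an approximate gradient is available and $f$ is bounded below, nested cubic regularization attains the optimal dependence on the gradient error. These are query bounds, and we make no claim about practical running time.

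## A Appendix

In normalized units, $\Delta=N$, $L_1=\kappa$ and $\epsilon_g=G$.

### A.1 Proof of Lemma 1

If $\lambda_{\min}(H(x))<-1/2$, move by a corresponding unit eigenvector with a random sign. The expected change in $f$ is at most $-1/4+1/6=-1/12$.

Otherwise, output $x$ if $\epsilon=\infty$. If $\epsilon<\infty$, minimize $g^Ts+\frac12s^T(H+I)s$ over $\|s\|\le1/2$. The solution satisfies $g+(H+I)s=-\mu s$, where $\mu\ge0$, and $\|s\|=1/2$ whenever $\mu>0$.

- If $\mu\|s\|\le G+1$, output $x+s$. Its gradient has norm at most $2G+2$, and its Hessian is at least $-I$.
- Otherwise, move to $x+s$. The change in $f$ is at most $G\|s\|-\mu\|s\|^2\le-1/2$.

Each nonterminal iteration lowers $f$ by at least $1/12$ in conditional expectation. Their number $T$ thus satisfies $\mathbb E\min\{T,t\}\le12N$ for all $t$. Let $t\to\infty$. ∎

### A.2 Proof of Lemma 2

**Decrease.** We show by induction that a point returned by $P_j$ has $\Phi_{\alpha_j}\le-m_j$. For $j=0$, since $2\alpha_0+\epsilon_B\le3/5$,
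$$\Phi_{\alpha_0}(x+s;x,\xi)\le\widetilde m(s)\le-1/1500.$$

If $P_{j+1}$ returns in line 2, then $\Phi_{\alpha_{j+1}}(y;x,\xi)\le-m_j-\delta_j\|y-x\|^2\le-2m_j$.

Otherwise, let $\xi'$ be the guess in line 4 and let $z$ be the result. Expanding the definition gives
$$\begin{aligned}\Phi_{\alpha_{j+1}}(z;x,\xi)={}&\Phi_{\alpha_{j+1}}(y;x,\xi)+\Phi_{\alpha_{j+1}}(z;y,\xi')\\&+(\nabla f(y)-\nabla f(x)-w)^T(z-y).\end{aligned}$$
By induction and (6), this is at most
$$-2m_j-\delta_j\big(\|y-x\|^2+\|z-y\|^2-\|y-x\|\,\|z-y\|\big)\le-m_{j+1}.$$

**Cost.** The query count $Q_j$ of $P_j$ satisfies $Q_0=1$ and
$$Q_{j+1}\le2Q_j+1+\sqrt{m_j}\,\eta_j^{-3/2}\le2Q_j+C2^{j/2}(j+1)^3.$$
Dividing by $2^{j+1}$ and summing gives $Q_K\le C2^K$.

**Output.** Suppose $P_0(x',\xi')$ halts. By (4),
$$H(x'+s)\succeq-\big(\tfrac35+\tfrac1{10}+\tfrac1{20}+\tfrac15\big)I\succeq-I,$$
and $\|\nabla f(x'+s)\|\le\|\xi'-\nabla f(x')\|+1$.

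Line 4 of $P_{j+1}$ increases the error of the guess by at most
$$(2\alpha_{j+1}+\delta_j)\|y-x\|\le\sqrt{m_j/\eta_j}\le(K-j)\sqrt{50m_j}.$$
Each level occurs once in the stack of calls. These increases therefore sum to at most $C\sqrt{m_K}$. ∎

### A.3 Proof of Lemma 3

#### Step 1. The tree

Let $\beta=10/11$, and let $D$ be the least integer with $\beta^D\le1/k$. Put $k_j=k\beta^{j/6}$ for $0\le j\le D$. Then
$$k_j^3\ge k^{5/2}/2,\qquad\sum_jk_j^2\le Ck^2.\tag{7}$$
Split $\mathbb R^d$ into orthogonal subspaces $V_0,\dots,V_D$, each of dimension $7Q^2$.

The function depends on a finite rooted tree in which each internal node has two children, with signs $+1$ and $-1$. For a node $v$, write $\bar v$ for its parent and $s_v$ for its sign. Define
$$j_v=\max\{D-\operatorname{depth}(v),0\},\qquad k_v=k_{j_v},\qquad l_v=\lceil k_v^2\rceil.$$

Each node owns a *block* $E_v\subset V_{j_v}$ of dimension $2Q$, and different blocks are orthogonal. It also owns orthonormal vectors $u_{v,1},u_{v,2},\dots$ in $E_v$. An internal node has $l_v$ vectors, and a leaf has fewer.

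For $x\in\mathbb R^d$, we use the following notation.

- $z_v$ is the projection of $x$ on $E_v$.
- $t_{v,i}=u_{v,i}^Tx$ are the *coordinates* of $v$.
- $y_v=t_{v,l_v}/k_v$ for internal nodes, and $y_v=0$ for leaves.
- $x_j^\perp$ is the component of $x$ in $V_j$ orthogonal to all blocks.

#### Step 2. The function

**Selection term.** Fix three smooth functions.

- $\nu:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$.
- $\phi$ has compact support in $(-1,1)$ and equals $-t^2$ for $|t|\le1/2$.

The *predecessors* of $e=(v,i)$ are the earlier coordinates of $v$ and all coordinates of its proper ancestors. Let $\Omega_e(x)$ be the sum of their contributions. A predecessor with value $t$ contributes $\nu(|t|)$, with one exception: the last coordinate of an ancestor contributes $\nu(st)$, where $s$ is the sign of its child leading to $v$.

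We also define $\Omega_e$ in this way for the next unfilled position of each leaf, which we call its *slot*. Summing over filled positions, put
$$S(x)=\sum_e\chi(\Omega_e(x))\,\phi(t_e).$$

Near any point, at most one summand is nonzero. Indeed, such a summand needs $\Omega_e\le1/2$ and $|t_e|<1$ at that point. Every successor of $e$ then has $\Omega\ge1$. Of two positions on different branches, one has $\Omega\ge1$, because $\max\{\nu(t),\nu(-t)\}=1$.

Since $\nu\ge0$ has bounded second derivative, $(\nu')^2\le C\nu$. The coordinates are orthonormal, so $\|\nabla\Omega_e\|^2\le C\Omega_e$. The second and third derivatives of $\Omega_e$ are diagonal and bounded. Consequently, $S$ and its first three derivatives are bounded by an absolute constant $C_0$. Set $A=C_0+3$.

**Block terms.** Choose smooth functions as follows.

- $\omega$ is even, zero near $0$, and constant for large $|t|$. It satisfies $-A\le\omega''\le1$ everywhere, $\omega''\le0$ on $[0,2]$, and $\omega''=-A$ on $[1/2,2]$.
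- $\rho(r)=-Ar^2/2$ on $[0,1]$. On $[0,\infty)$ it satisfies $\rho'\le0$ and $\rho''\le1$, and it is eventually constant.
- $Y_v$ is even and zero on $[0,1]$. Its second derivative decreases to $-A$ on $[1,2]$ and equals $-A$ on $[2,3k_v]$. It then increases to $k_v$ on $[3k_v,4k_v]$ and stays there. We take $|Y_v'''|\le C$.

Define
$$F_v=k_v^2\,\rho(\|z_v\|/k_v)+\sum_i\omega(t_{v,i})+Y_v(k_vy_v).$$
The Hessian of the first term on $E_v$ is at most $I$ everywhere. It equals $-AI$ when $\|z_v\|\le k_v$.

**Locks.** Let $a(s)=\exp\big(-(s-2)_+^4/(3-s)\big)$ for $s<3$, and $a(s)=0$ for $s\ge3$. This function is $C^3$, equals $1$ for $s\le2$, and is log-concave where positive.

Let $b(r)=r^2$ on $[0,1/2]$, and continue it by $(\log b)'=2\nu(2r)/r$, taking $\nu$ nonincreasing. Then $b$ is log-concave on $(0,\infty)$, constant on $[1,\infty)$, and at least $\min\{r,1\}^2/4$. For each nonroot node, put
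$$W_v=k_v^3\,a(s_vy_{\bar v})\,b(\|z_v\|/k_v)\ge0.$$

The hard function is
$$h=S+\sum_vF_v+\sum_{v\ne\mathrm{root}}W_v+\sum_j(k_j-A/2)\|x_j^\perp\|^2.$$

Each $F_v$ and $W_v$ has second derivative bounded by $Ck$ and third derivative bounded by $C$. For $W_v$ this uses $k_v/k_{\bar v}\le1.1$. Each of these terms involves at most two blocks, and each block occurs in at most four terms. The same bounds therefore hold for their sum. Since $h(0)=0$, property 1 follows.

#### Step 3. Negative curvature

**Claim.** If every slot has $\Omega_e(x)\ge1$, then $\lambda_{\min}(\nabla^2h(x))\le-1$.

Start at the root. While the current node has $|y|\ge2$ and all its coordinates have absolute value at least $2$, move to the child with the sign of $y$. Let $v$ be the node at which this process stops.

*Case 1: $v$ is the root, or $\|z_v\|\ge k_v$.* The lock $W_v$ is absent or contributes no curvature within $E_v$.

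Suppose some coordinate of $v$ has absolute value below $2$, and let $e=(v,i)$ be the first. Then $\Omega_e=0$. The children's locks are locally constant along $u_e$, because either $i<l_v$ or $|y_v|<2$. The term $Y_v$ contributes nonpositive curvature. The curvature along $u_e$ is therefore at most

- $-2+1=-1$ if $|t_e|\le1/2$;
- $C_0-A+1\le-1$ if $1/2<|t_e|<2$.

Suppose there is no such coordinate. Then $v$ is internal, since otherwise its slot would have $\Omega=0$. The stopping rule gives $2\le|t_{v,l_v}|<2k_v$. The children's locks are locally constant along $u_{v,l_v}$, and the curvature in that direction is at most $C_0+2-A=-1$.

*Case 2: $v$ is not the root and $\|z_v\|<k_v$.* Here $|y_v|<1$, so the children's locks are locally independent of $z_v$. Also, $\nabla^2F_v\preceq(1-A)I$ on $E_v$.

If $|y_{\bar v}|\ge3$, then $W_v$ vanishes along $E_v$, and any unit vector in $E_v$ works.

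Otherwise $2\le|y_{\bar v}|<3$. Let $u$ be the last vector of $\bar v$. On $\operatorname{span}(u)+E_v$, the Hessian of $S+F_{\bar v}+F_v$ is at most $(C_0+2-A)I=-I$. The only lock that varies locally along this subspace is $W_v$. Indeed, $\|z_{\bar v}\|\ge2k_{\bar v}$, and the factor $a$ of the sibling is locally $1$.

If $z_v=0$, then $W_v$ vanishes along $u$, so $u$ works. If $z_v\ne0$, then $\log W_v$ is locally concave along the plane spanned by $u$ and $z_v$. Choose a unit direction in this plane in which its derivative is zero. In that direction $W_v$ has nonpositive curvature. This proves the claim.

#### Step 4. The resisting oracle

Begin with a root that has no vectors. We maintain the invariant that every slot has $\Omega\ge1$ at every answered query.

At a new query $x$, at most one slot has $\Omega_e(x)<1$, since different slots lie on different branches. If there is one, fill it with a unit vector in its block. Choose this vector orthogonal to the earlier vectors and to all queries so far, including $x$.

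If the node now has $l_v$ vectors, give it two children. Choose their blocks orthogonal to all existing blocks and all queries. Then answer the query using the updated $h$. At most $Q$ vectors and $2Q+1$ blocks are created, so the dimensions suffice.

The new coordinate is zero at every query so far. Every new slot therefore has $\Omega\ge1$ at these points, and the invariant holds.

The update also leaves $h$ unchanged near every earlier query:

- The new selection term vanishes there by the invariant.
- The new terms $\omega$ and $Y_v$ vanish near zero.
- A new child $w$ locally contributes $F_w+W_w=(k_w-A/2)\|z_w\|^2$. This is exactly what is removed from the last sum in $h$.

Thus the final function produces all the answers that were given. Step 3 proves property 2.

#### Step 5. Choosing the linear term

Integrating $Y_v''$ twice gives
$$F_v\ge-Ck_v^2-4Ak_v^2|y_v|+\tfrac12k_v^3(|y_v|-4)_+^2.$$
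Minimizing over $y_v$ shows that, for an absolute $C_1$,
$$F_v+\theta y_v\ge-C_1k_v^2-5|\theta|\qquad\text{whenever }|\theta|\le k_v^3.\tag{8}$$
Taking $\theta=0$ and summing over nodes proves property 4.

Call an internal node *deep* if $j_v=0$. Each deep node took at least $k^2$ queries to complete, so their number $n$ satisfies
$$n\le Q/k^2.\tag{9}$$

Let $n_v$ count the deep nodes in the subtree of $v$, including $v$. Name the children of an internal node $v'$ and $v''$, with $n_{v'}\ge n_{v''}$. Set
$$q_v=\min\{\beta^{j_v}n_v,\ k\},\qquad r_v=\frac{q_v}{1+q_v},\qquad\Lambda=50C_1.$$
Put $\theta_v=0.07\,s_{v'}\Lambda k^2r_v$ at internal nodes and $\theta_v=0$ at leaves. Define $p$ by
$$p^Tx=\sum_v\theta_vy_v.$$
For large $k_0$, (7) gives $|\theta_v|\le k_v^3$.

For each $j\ge1$, the nodes with $j_v=j$ have disjoint subtrees. Hence $\sum_{j_v=j}r_v^2\le\beta^jn$. The same bound holds for $j=0$, because $r_v\le1$ and $r_v=0$ at leaves. Therefore
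$$\sum_v\frac{\theta_v^2}{k_v^3}\le Cnk\sum_j\beta^{j/2}\le Cnk.\tag{10}$$
In particular, $\|p\|^2=\sum_v\theta_v^2/k_v^2\le Cnk^2\le CQ$.

#### Step 6. A potential on the tree

Define
$$\Psi_v=\Lambda k^2\log(1+q_v)+C_1\sum_{j=0}^{j_v}k_j^2.$$
Since $q_v\le k$ and $q_{\mathrm{root}}\le n/k$, (7) gives, for large $k_0$,
$$\Psi_v\le k_v^3/4,\qquad\Psi_{\mathrm{root}}\le C(nk+k^2).\tag{11}$$

Call an internal node *exceptional* if $n_{v''}\ge k/2$. The nodes with $n_v\ge k/2$ form a rooted subtree with at most $2n/k$ leaves, and the exceptional nodes are its branching points. Thus there are at most $2n/k$ of them. Set $e_v=\Lambda k^2$ at exceptional nodes and $e_v=0$ elsewhere, so that $\sum_ve_v\le Cnk$.

Both children of $v$ have $q$-value at most $1.1q_v$. If $v$ is not exceptional, then $q_{v''}\le0.55q_v$. This follows from $n_{v''}\le n_v/2$ when $q_v<k$, and from $n_{v''}<k/2$ when $q_v=k$. Concavity of the logarithm now gives
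$$\Lambda k^2\log\frac{1+q_{v'}}{1+q_v}-2|\theta_v|\le-0.04\Lambda k^2r_v,$$
$$\Lambda k^2\log\frac{1+q_{v''}}{1+q_v}+5|\theta_v|\le-0.04\Lambda k^2r_v+e_v.$$

For deep $v$, we have $r_v\ge1/2$, so $0.04\Lambda k^2r_v\ge C_1k_v^2$. For other internal nodes, the last sum in $\Psi$ drops by $C_1k_v^2$ on passing to a child. In both cases,
$$\begin{aligned}\Psi_{v'}-\Psi_v&\le-C_1k_v^2+2|\theta_v|,\\\Psi_{v''}-\Psi_v-e_v&\le-C_1k_v^2-5|\theta_v|.\end{aligned}\tag{12}$$

#### Step 7. Bounding the gap

Fix $x$ and put $T_v=F_v+\theta_vy_v$. Call a nonroot node *released* if $s_vy_{\bar v}>2$. Each node has at most one released child. Following released children therefore partitions the tree into downward paths, each headed by the root or by an unreleased node.

If $v'$ is released, then (8) with $\theta=0$ gives $T_v\ge-C_1k_v^2+2|\theta_v|$. In all cases, (8) gives $T_v\ge-C_1k_v^2-5|\theta_v|$. By (12),
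$$T_v\ge\Psi_w-\Psi_v-e_v$$
whenever $w$ follows $v$ on a path. At the last node of a path, $T_v\ge-\Psi_v-e_v$. For a leaf, this uses $\Psi_v\ge C_1k_v^2$.

Hence the sum of $T$ along a path with head $v$ is at least $-\Psi_v$ minus the charges $e$ on that path. There are three kinds of head.

- **The root.** Its potential is bounded in (11).
- **An unreleased node with $\|z_v\|>k_v$.** Its lock satisfies $W_v\ge k_v^3/4\ge\Psi_v$, which pays for its potential.
- **An unreleased node with $\|z_v\|\le k_v$.** Here $|y_v|\le1$, so the path consists of $v$ alone. For large $k_0$, we have directly
$$T_v+W_v\ge\Big(\frac{k_v}4-\frac{3A}2\Big)\|z_v\|^2-\frac{|\theta_v|}{k_v}\|z_v\|\ge-\frac{2\theta_v^2}{k_v^3}.$$

All remaining terms of $h$ are nonnegative, except for $S\ge-C_0$. Summing and using (9)–(11),
$$h(x)+p^Tx\ge-C(nk+k^2)\ge-C(Q/k+k^2).$$
This proves property 3. ∎

### A.4 Proof of Theorem 4

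**Upper bound.** We distinguish three cases, according to which of $G^2$, $N\kappa$ and $N^{3/2}$ is smallest. In each case $K$ is the least depth that meets the stated requirement. Then $K\le C\log N$, so $K\epsilon_B\le1/20$ holds.

*Case $G^2$.* Require $m_K\ge4G^2+1$. Starting at $0$, repeat $x\leftarrow P_K(x,g(x))$. By Lemma 2, every return $y$ satisfies
$$f(y)-f(x)\le-m_K+G\|y-x\|-\tfrac18\|y-x\|^2\le-m_K/2.$$
There are at most $2N/m_K+1$ calls, with total cost $O(N+G^2)$. The output has gradient norm at most $C(G+1)$.

*Case $N\kappa$.* Assumptions 1 and 2 imply $\|\nabla f(0)\|^2\le2N\kappa$. Require $m_K>N+4N\kappa$, and call $P_K(0,0)$. A return would give
$$f(y)-f(0)\le-m_K+2\|\nabla f(0)\|^2<-N,$$
which is impossible. The call therefore halts after $O(N\kappa)$ queries. The output has gradient norm at most $C\sqrt{N\kappa}\le CG$.

*Case $N^{3/2}$.* Averaging the Taylor bounds at $\pm N^{1/3}u$, for a unit vector $u$, shows that $H(0)\succeq-\frac73N^{1/3}I$. Thus $M=B(0)+5\sqrt N\,I$ satisfies
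$$M\succeq\sqrt N\,I,\qquad H(0)\preceq M\preceq H(0)+6\sqrt N\,I.$$

Write $\xi^*=\nabla f(0)$ and $\|s\|_M^2=s^TMs$. If $\|s\|_M^2=N$, then $\|s\|^3\le N$, and
$$-N\le f(s)-f(0)\le\xi^{*T}s+2N/3.$$
It follows that $\xi^*$ belongs to the known compact convex set
$$\mathcal X=\{\xi:\ \|\xi\|_{M^{-1}}\le2\sqrt N,\ \|\xi-g(0)\|\le G\}.$$

Require $m_K\ge2N$ and put $\mu=N^{1/4}/12$. Starting from any $\xi\in\mathcal X$, repeat
$$y=P_K(0,\xi),\qquad\xi\leftarrow\Pi_{\mathcal X}\big(\xi+\mu My/\|y\|_M\big),$$
where the projection is in the norm $\|\cdot\|_{M^{-1}}$.

For each return, Lemma 2 and Assumption 1 give
$$(\xi^*-\xi)^Ty\ge N+\|y\|^2/8=:Z.$$
Also, Taylor's theorem gives
$$0\ge\Phi_0(y;0,\xi)\ge-2\sqrt N\|y\|_M+\tfrac12\|y\|_M^2-3\sqrt N\|y\|^2-\tfrac16\|y\|^3.$$
Consequently,
$$\|y\|_M^2\le16N+12\sqrt N\|y\|^2+\tfrac23\|y\|^3\le144Z^{3/2}.$$

Thus $(\xi^*-\xi)^Ty/\|y\|_M\ge\mu$, and each update lowers $\|\xi^*-\xi\|_{M^{-1}}^2$ by at least $\mu^2$. This quantity starts at no more than $16N$. The method therefore halts within $O(\sqrt N)$ calls, each of cost $O(N)$. The output has gradient norm at most $2G+C\sqrt N\le CG$.

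**Lower bound.** Treat the output as one more query. Replace $h(x)$ in Lemma 3 by $2r^2h(x/r)$, and $p$ by $2rp$, for a sufficiently large absolute $r$. The Hessian is then $1$-Lipschitz and has an eigenvalue at most $-2$ at every query. The other bounds change only by absolute factors.

First take $k=k_0$, $f=h$ and exact derivatives. Property 4 allows $Q=\lfloor cN\rfloor$, which gives the bound $\Omega(N)$.

Next, for sufficiently small absolute $c_1,c_2$, take
$$k=c_1\min\{\kappa,\sqrt N\},\qquad Q=\lfloor c_2\min\{G^2,Nk\}\rfloor.$$
We have $k\ge k_0$ because $N,\kappa\ge C$. If $Q=0$, the first bound suffices.

Otherwise let $f(x)=h(x)+p^Tx$, and answer queries with $g=\nabla h$ and $B=\nabla^2h$. By Lemma 3, $f(0)-\inf f\le N$ and $\|H\|\le\kappa$. The gradient error is the fixed vector $-p$, of norm at most $G$. None of the $Q$ points satisfies (2). Combining the two bounds proves the theorem. ∎

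### A.5 Proof of Theorem 5

The convex envelope of $f$ is finite, so it has a subgradient $p$ at $0$. This $p$ attains the infimum in (1). Hence $f(x)-p^Tx$ satisfies Assumption 1 with $\Delta=\Gamma$, and it has the same Hessian as $f$. Apply Lemma 1 and Theorem 4 to this function with $\epsilon_g=\epsilon=\infty$. The resulting algorithms use only Hessians and do not need to know $p$.

For the lower bound, take the rescaled function $h$ of Section A.4 itself, with $k=c_1\min\{\kappa,\sqrt N\}$ and $Q=\lfloor c_2Nk\rfloor$. Property 3 of Lemma 3 gives $\Gamma(h)\le N$. Property 2 holds for every local oracle, so none of the first $Q$ points meets the curvature condition. ∎
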